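# Adaptive Histogram and Sum Queries to a Noisy Copy of a Data Set: Optimal Noise Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a curator who never sees the data set it serves. Each of $n$ items passes once through a discrete memoryless channel. From the outputs, the curator must answer adaptively chosen queries, each asking for the sum of a fixed function $f$ over a subset of items. Responses must be accurate for every data set and every analyst, including an analyst who knows the data but not the channel noise. For every fixed finite channel whose output does not determine $f$, and every polynomial number $T\ge n$ of queries, we determine the least possible noise up to polylogarithmic factors. It is $n^{2^r/(2^{r+1}-1)}$, where $r$ is the largest integer such that $f,f^2,\dots,f^r$ have unbiased estimators from one channel output. If all powers have one, it is $n^{1/2}$. The possible exponents are therefore $1,\frac23,\frac47,\frac8{15},\dots$ and $\frac12$, and $\frac12$ occurs exactly when the whole histogram of $f$ is estimable. We also treat the binary symmetric channel with crossover probability $k/n$, for $1\le k\le n/4$. There the optimal noise is $\sqrt k$ up to polylogarithmic factors, which is the boundary found by Chen and Wang for partial data extraction.

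## I. Introduction

A curator who releases histograms of subsets must perturb them, or else an analyst can recover the data set [2], [3]. Chen and Wang [1] asked how much perturbation prevents recovery of all but $k$ out of $n$ items. For non-adaptive queries and $k$ polynomial in $n$, they located a boundary at noise level $\delta\approx\sqrt k$. Below it, order $n/\log n$ queries suffice. Above it, no polynomial number does.

The same quantity has a second meaning. If each bit is flipped with probability $k/n$, as in randomized response [5], then any one count can be estimated from the noisy copy with error about $\sqrt k$. This suggests that a curator above the boundary could discard the data and keep only a noisy copy. Every item would then be protected even from the curator.

Adaptivity is the obstacle. An analyst can extract the copy from the usual unbiased estimates. If the analyst knows the data, a query on the items flipped from 0 to 1 then produces an error of order $k$.

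In this paper, we determine how accurately adaptive queries can be answered from a noisy copy. A query asks for the sum of a function $f$ over a subset, which covers histogram entries and the arithmetic mean queries of [2]. Accuracy is required for every data set and every analyst, so the analyst may know the data. The answer depends on the *order* $r$, the number of consecutive moments of $f$ that can be estimated without bias from one channel output. For a polynomial number $T\ge n$ of queries, and up to polylogarithmic factors:

1) For a fixed channel of finite order $r$, the optimal noise is $n^{2^r/(2^{r+1}-1)}$. The converse needs only $r+1$ rounds of queries, whereas $r$ rounds can be answered with noise $\sqrt n$.
2) For a fixed channel of infinite order, the optimal noise is $\sqrt n$, unless the output determines $f$. Infinite order means that the histogram of $f$ is estimable.
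3) For the binary symmetric channel with crossover probability $k/n$, $1\le k\le n/4$, the optimal noise is $\sqrt k$.

Thus a single unbiased estimator does not suffice for adaptively chosen sums. To keep the square-root rate, the curator must be able to estimate the entire histogram of $f$, although it is never asked for.

For the achievability part, each channel output is split into a sequence of estimators, and each estimator corrects the bias that adaptivity induces in the previous one. A complex-analytic bound on the law of the interaction shows that these estimators need far less than independence. As a result, $r$ moments provide $2^r-1$ usable estimators. For the converse part, we construct an analyst who obtains one more cumulant of $f$ in each round. After $r+1$ rounds it has estimated a quantity on which the channel outputs carry no information.

*Related Works:* The bounds of [1] were sharpened and made explicit by Li and Wang [4]. In these works, as in [3], the curator holds the true data. So does the curator in private multiplicative weights [8], and in the recent pure differential privacy mechanisms that attain the square-root rate for queries given in advance [13], [14]. Bassily [15] studies adaptive queries under local privacy, in a model where users respond to the queries and the error grows polynomially with their number.

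The closest literature is adaptive data analysis [6], [7], [9], where the curator holds i.i.d. samples from a population; see [12] for recent work. On a bounded domain, Bassily et al. [7] obtain normalized error $\alpha$ from about $\alpha^{-3}$ samples. Lyu and Talwar [11], following Nissim et al. [10], show that this is optimal for curators that are accurate on both the sample and the population. Our exponent $2/3$ for order one is the counterpart of these two results. Fixed channels of infinite order are also close to that model, because an output can then be split into independent copies. To our knowledge, the classification by moments, the exponents for $2\le r<\infty$, and the result for vanishing crossover probability are new.

We borrow several ideas. Multiplicative weights driven by noisy threshold tests come from [8], [18], and checking one estimate against a held-out one comes from [6]. The converse iterates the fingerprinting method, in the form with exponential tilts and integration by parts used in [11]. It also uses the Hadamard queries of [16]. Simulating a binary-input channel of bounded likelihood ratio from randomized response is standard [17]. All of these ingredients are proved below in the form we need.

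*Notations:* $[N]\triangleq\{1,\dots,N\}$, and $\mathbb 1_E$ is the indicator of $E$. Throughout, $n\ge2$, $T\ge1$, $\beta\in(0,1)$, and
$$\lambda\triangleq\ln(2n/\beta),\qquad \Lambda\triangleq\ln(2nT/\beta).$$

## II. Problem Formulation

### A. Data Set, Reports, and Queries

The data set is $\boldsymbol x\in\mathcal A^n$, where $|\mathcal A|=d$. Let $W(y|a)$ be a channel with a finite output alphabet. Item $i$ produces a *report* $Y_i\sim W(\cdot|x_i)$, independently of the other items.

Fix $f:\mathcal A\to[-1,1]$. A query is a vector $\boldsymbol q\in\{0,1\}^n$, and its true value is $\sum_iq_if(x_i)$. If $f$ is the indicator of a category, this is one entry of the histogram of the queried subset. Whole histograms are treated in Section VI.

The *curator* is a randomized algorithm that sees only the reports and the queries. The *analyst* chooses each query as a function of the earlier responses.

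*Definition 2.1 (Accuracy):* A curator is $(T,\delta,\beta)$-accurate if, for every $\boldsymbol x$ and every analyst making at most $T$ queries, all responses are within $\delta$ of the true values with probability at least $1-\beta$. The probability is over the reports and the curator's coins.

By conditioning, this guarantee extends to random data sets and to analysts with coins or side information. These must be independent of the reports and of the curator's coins given $\boldsymbol x$.

*Definition 2.2 (Optimal Noise Level):* $\delta_n^*(T)$ is the infimum of all $\delta$ for which a $(T,\delta,1/10)$-accurate curator exists.

*Definition 2.3 (Rounds):* An analyst uses $t$ rounds if it submits its queries in $t$ batches, each depending only on the responses to earlier batches.

### B. The Order of a Channel

*Definition 2.4 (Order):* A function $g:\mathcal A\to\mathbb R$ is *estimable* if there is a function $\hat g$ with $\sum_yW(y|a)\hat g(y)=g(a)$ for all $a$. The *order* $r\in\{0,1,\dots,\infty\}$ of $(W,f)$ is the supremum of all $j$ such that $1,f,\dots,f^j$ are estimable. We write
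$$\gamma_r\triangleq\frac{2^r}{2^{r+1}-1},\qquad\gamma_\infty\triangleq\frac12.$$

Estimable functions form a linear space. By Lagrange interpolation, $r=\infty$ if and only if the indicator of every level set of $f$ is estimable. In particular, an indicator function has order $0$ or $\infty$.

Every finite order occurs. Let $\mathcal A$ consist of $r+2$ points of $[0,1]$, let $f(a)=a$, and let the report be $\mathrm{Binomial}(r,a)$. The estimable functions are then the polynomials of degree at most $r$. For instance, randomly rounding a value in $\{0,\frac12,1\}$ to one bit has order one.

## III. Main Results

### A. Achievability

*Theorem 3.1 (Achievability for a Fixed Channel):* Let $(W,f)$ have order $r$. There is a constant $C=C(W,f)$ such that, for all $n,T,\beta$, a $(T,\delta,\beta)$-accurate curator exists with
$$\delta\le C\,n^{\gamma_r}\lambda^3\sqrt\Lambda.$$

*Theorem 3.2 (Achievability for Randomized Response):* Let $\mathcal A=\{0,1\}$ and $f(a)=a$. Let $W$ flip its input with probability $k/n$, where $1\le k\le n/4$. For an absolute constant $C$, a $(T,\delta,\beta)$-accurate curator exists with
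$$\delta\le C\sqrt k\,\lambda^3\sqrt\Lambda.$$

Both theorems are proved in Section IV. The curators use a number of real arithmetic operations polynomial in $n$ and $T$.

### B. Lower Bounds on the Noise Level

*Theorem 3.3 (Cumulant Lower Bound):* Let $(W,f)$ have order $r<\infty$. There is a constant $c=c(W,f)>0$ such that, for all large $n$, every $(n,\delta,1/10)$-accurate curator has
$$\delta\ge c\,n^{\gamma_r}.$$
This holds even if accuracy is required only against analysts using $r+1$ rounds.

The proof is given in Section V.

We say that the report *determines* $f$ if any two inputs with a common possible output have the same value of $f$. In that case $r=\infty$ and $\delta_n^*(T)=0$. The next bound is elementary and is proved in Appendix A.

*Theorem 3.4 (Single-Query Lower Bound):* For fixed $(W,f)$ such that the report does not determine $f$, we have $\delta_n^*(1)=\Omega(\sqrt n)$. In the setting of Theorem 3.2, $\delta_n^*(1)\ge\sqrt k/10$.

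### C. Fundamental Limit

The four theorems combine as follows.

*Corollary 3.1 (Fundamental Limit of the Noise Level):* Let $n\le T\le n^{O(1)}$. For fixed $(W,f)$ of order $r$ such that the report does not determine $f$,
$$\Omega(n^{\gamma_r})\le\delta_n^*(T)\le O(n^{\gamma_r}\log^{7/2}n).$$
In the setting of Theorem 3.2,
$$\Omega(\sqrt k)\le\delta_n^*(T)\le O(\sqrt k\log^{7/2}n).$$

*Remark 3.1:* The curator of Theorem 3.2 sees only randomized responses. Its entire state is therefore $\ln\frac{n-k}{k}$-differentially private, in the local model.

The theorem also applies to the model of [1], where the curator holds $\boldsymbol x$ and the noise must always be bounded. Such a curator can generate the reports itself and clip each response to within $\delta$ of the truth. Clipping changes the interaction with probability at most $\beta$. For uniform $\boldsymbol x$, the number of errors of any estimate based on the reports stochastically dominates $\mathrm{Binomial}(n,k/n)$. Hence every adaptive $T$-query analyst without side information errs on more than $k/2$ items with probability at least $1-\beta-e^{-k/8}$.

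## IV. Achievability via Cascades of Estimators

We first identify what the curator needs from each report. Assign weight $j$ to a variable with index $j$, so that the monomial $S_1^{a_1}\cdots S_\ell^{a_\ell}$ has *weight* $\sum_jja_j$.

*Definition 4.1 (Cascade):* A cascade of depth $\ell$ for a number $\theta$ consists of a constant $S_0$ and finitely valued random variables $S_1,\dots,S_\ell$ such that, for every $j\in[\ell]$,
$$\mathbb E[(S_j-\theta)P]=0\quad\text{for every monomial }P\text{ in }S_1,\dots,S_\ell\text{ of weight less than }j.\tag{1}$$

Independent unbiased estimators form a cascade, but (1) is much weaker than independence.

*Proposition 4.1:* Suppose the curator holds independent cascades $(S_{i,0},\dots,S_{i,\ell})$ of depth $\ell\ge1$ for unknown numbers $\theta_i$, $i\in[n]$. Suppose also that, for known $K$ and $M$,
$$|S_{i,j}|,|\theta_i|\le K,\qquad\sum_i\mathbb E|S_{i,j}-\theta_i|\le M\qquad(0\le j\le\ell).$$
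Then it can answer $T$ adaptive queries so that, with probability at least $1-\beta$, every response is within
$$C\,\ell\lambda\sqrt{KM\Lambda}\;n^{1/(4\ell+2)}$$
of $\langle\boldsymbol q,\boldsymbol\theta\rangle$. Here $C$ is an absolute constant.

### A. Trackers

A *tracker* answers queries about a hidden vector $\boldsymbol z\in\mathbb R^n$. It has a radius $R$, a threshold $\tau$, a temperature $s$, and a budget
$$c=\lceil2(R/\tau)^2\ln(2n)\rceil.$$
Its state is a pair $(\boldsymbol g,w)$, initially $(\boldsymbol 0,1)$. Its current guess for $\boldsymbol z$ is
$$\boldsymbol h=R\,\nabla\Psi(\boldsymbol g),\qquad\Psi(\boldsymbol g)\triangleq\ln\Big(\frac1n\sum_i\cosh g_i\Big),$$
so $\|\boldsymbol h\|_1\le R$.

To *test* a vector $\boldsymbol v\in[-1,1]^n$, the tracker computes
$$w'=w+\exp\big((\langle\boldsymbol v,\boldsymbol z-\boldsymbol h\rangle-2\tau)/s\big).$$
With probability $w/w'$ the test *passes*, and $w\leftarrow w'$. Otherwise there is an *alarm*, and the tracker sets $w\leftarrow1$ and $\boldsymbol g\leftarrow\boldsymbol g+(\tau/R)\boldsymbol v$. At its $c$-th alarm the tracker is *exhausted* and stops.

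On a query $\boldsymbol q$, the tracker tests $\boldsymbol q$ and then $-\boldsymbol q$, starting over after any alarm. When both tests pass, it returns $\langle\boldsymbol q,\boldsymbol h\rangle$.

A test is *wrong* if it raises an alarm while $\langle\boldsymbol v,\boldsymbol z-\boldsymbol h\rangle\le\tau$, or passes while $\langle\boldsymbol v,\boldsymbol z-\boldsymbol h\rangle>3\tau$.

*Lemma 4.1:* During $T$ adaptive queries, the probability of a wrong test is at most $3(T+c)e^{-\tau/s}$. If no test is wrong, then:

1) every returned value is within $3\tau$ of $\langle\boldsymbol q,\boldsymbol z\rangle$;
2) if the tracker is exhausted, its final state satisfies $\langle\boldsymbol g,\boldsymbol z\rangle>R\|\boldsymbol g\|_\infty$.

The proof is in Appendix B.

### B. Proof of Proposition 4.1

*Parameters.* Write $\boldsymbol S_j=(S_{i,j})_{i\in[n]}$. Let $C_1\ge1$ be a large absolute constant, and put $\Gamma=2000C_1K\lambda^2\Lambda$. We may assume $M\le2Kn$, so that $M/\Gamma\le n$.

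If $M<2\Gamma$, the response $\langle\boldsymbol q,\boldsymbol S_0\rangle$ has error at most $M\le\sqrt{2\Gamma M}$, which suffices. Otherwise, let $L$ be the largest integer in $\{0,\dots,\ell\}$ with $2^{2L+1}\le M/\Gamma$. Then $L+1\le\min\{n,\lambda\}$. Set
$$\epsilon=(\Gamma/M)^{1/(2L+1)}\le\tfrac12,\qquad\tau=M\epsilon^L=\sqrt{\Gamma M/\epsilon},\qquad s=\frac{\tau}{C_1\Lambda}.$$
If $L=\ell$, then $\epsilon^{-1}\le n^{1/(2\ell+1)}$. If $L<\ell$, then $\epsilon\ge1/8$. In both cases,
$$2K\le\tau\le3\sqrt{\Gamma M}\,n^{1/(4\ell+2)}.\tag{2}$$

*The curator.* Discard the estimators beyond depth $L$, and redefine $\boldsymbol S_{L+1}\triangleq\boldsymbol\theta$. For $j\in[L+1]$, tracker $j$ has parameters $\tau$ and $s$, and its hidden vector and radius are
$$\boldsymbol Z_j=\boldsymbol S_j-\boldsymbol S_{j-1},\qquad R_j=400M\epsilon^{j-1}.$$
Since $R_j\ge400\tau$, its budget satisfies $c_j\le3(R_j/\tau)^2\ln(2n)=O(n\ln(2n))$.

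The curator passes each query to trackers $1,\dots,L$. It responds with $\langle\boldsymbol q,\boldsymbol S_0\rangle$ plus the $L$ returned values. Tracker $L+1$ receives the same queries but exists only in the analysis. We stop the analyzed interaction as soon as any tracker is exhausted.

Suppose no test is wrong and no tracker is exhausted. The vectors $\boldsymbol Z_j$ sum to $\boldsymbol\theta-\boldsymbol S_0$, and tracker $L+1$ returns values of magnitude at most $R_{L+1}=400\tau$. So every response has error at most $3(L+1)\tau+400\tau$. By (2), this is the claimed bound.

Let $p_0$ be the probability that some test is wrong. By Lemma 4.1, a large enough $C_1$ gives $p_0<\beta/(8n^2)$. It remains to show that each tracker is exhausted with probability less than $e^{-\lambda}=\beta/(2n)$.

*Dependence on one item.* Fix the analyst. The *record* $\sigma$ is the sequence of outcomes of all tests. It takes finitely many values, and it determines all queries, all responses, and all vectors $\boldsymbol g$ and $\boldsymbol h$.

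Fix an item $i$. For $\zeta\in\mathbb R^{L+1}$, let $p_\sigma(\zeta)$ be the probability of $\sigma$ when $(Z_{i,1},\dots,Z_{i,L+1})$ is replaced by $\zeta$ and the other items keep their laws. Define
$$\|\zeta\|_*^2\triangleq\sum_j2c_j|\zeta_j|^2/s^2.$$

*Lemma 4.2:* Each $p_\sigma$ extends analytically to a neighborhood of the complex ball $\|\zeta\|_*^2\le1/\lambda$. Suppose $(Z_{i,j})_j$ always lies in this ball. Then, for every set $E$ of records with $\mathbb P(E)\ge e^{-\lambda}$,
$$\sum_{\sigma\in E}|p_\sigma(\zeta)|\le e^4\,\mathbb P(E)\quad\text{throughout the ball}.$$

The proof is in Appendix C. Our parameters satisfy $|Z_{i,j}|\le2K$ and $\epsilon\tau^2=\Gamma M$. Hence, for every complex $t$ with $|t|\le1/\epsilon$,
$$\big\|(t^jZ_{i,j})_j\big\|_*^2\le(L+1)\,\frac{24\cdot400^2\,C_1^2K^2\lambda\Lambda^2}{\Gamma^2}\le\frac1\lambda.\tag{3}$$

*Claim 4.1:* Let $\mathbb P(E)\ge e^{-\lambda}$, and let $\boldsymbol u\in[-1,1]^n$ be a function of the record. Then, for $0\le j\le L+1$,
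$$\big|\mathbb E[\mathbb 1_E\langle\boldsymbol u,\boldsymbol S_j-\boldsymbol\theta\rangle]\big|\le2e^4M\epsilon^j\,\mathbb P(E).$$

*Proof.* The case $j=L+1$ is trivial. Fix $i$ and let $H(\zeta)=\sum_{\sigma\in E}u_i(\sigma)p_\sigma(\zeta)$. By independence of the items, the conditional expectation of $\mathbb 1_Eu_i$ given the cascade of item $i$ is $H(Z_{i,1},\dots,Z_{i,L+1})$. Expand
$$H(tZ_{i,1},t^2Z_{i,2},\dots,t^{L+1}Z_{i,L+1})=\sum_{m\ge0}H_mt^m.$$
By (3), Lemma 4.2 and Cauchy's estimate, $|H_m|\le e^4\mathbb P(E)\epsilon^m$.

The coefficient $H_m$ is a fixed linear combination of monomials of weight $m$ in $Z_{i,1},Z_{i,2},\dots$. For $m<j$, it is therefore a linear combination of monomials of weight less than $j$ in the cascade. By (1), $\mathbb E[H_m(S_{i,j}-\theta_i)]=0$ for these $m$. Taking $t=1$ gives
$$\big|\mathbb E[\mathbb 1_Eu_i(S_{i,j}-\theta_i)]\big|\le e^4\,\mathbb P(E)\sum_{m\ge j}\epsilon^m\;\mathbb E|S_{i,j}-\theta_i|.$$
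Sum over $i$ and use $\epsilon\le1/2$. ∎

Now let $E$ be the event that tracker $j$ is exhausted, and suppose $\mathbb P(E)\ge e^{-\lambda}$. Let $\boldsymbol g$ be its final state. Put $\boldsymbol u=\boldsymbol g/\|\boldsymbol g\|_\infty$, or $\boldsymbol u=\boldsymbol 0$ if $\boldsymbol g=\boldsymbol 0$. Lemma 4.1 gives
$$\mathbb E[\mathbb 1_E\langle\boldsymbol u,\boldsymbol Z_j\rangle]\ge R_j(\mathbb P(E)-p_0)-2Knp_0\ge R_j(\mathbb P(E)-2np_0).$$
Claim 4.1, applied to $j$ and $j-1$, bounds the same expectation above by
$$3e^4M\epsilon^{j-1}\mathbb P(E)\le R_j\mathbb P(E)/2.$$
Thus $\mathbb P(E)\le4np_0<e^{-\lambda}$, a contradiction. The total failure probability is at most $p_0+(L+1)\beta/(2n)\le\beta$. ∎

### C. Proof of Theorem 3.1

Fix a linear choice $g\mapsto\hat g$ of unbiased estimators on the space of estimable functions. Let $C_W\ge1$ satisfy $\|\hat g\|_\infty\le C_W\|g\|_\infty$.

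*Lemma 4.3:* Let $I$ be a finite nonempty set and $\rho=1/(2C_W|I|)$. For each nonempty $J\subseteq I$, let $g_J$ be estimable with $\|g_J\|_\infty\le1$. From one report of $a\in\mathcal A$, the curator can generate signs $(\eta_j)_{j\in I}$ such that the products $\eta_J\triangleq\prod_{j\in J}\eta_j$ satisfy $\mathbb E\eta_J=\rho^{|J|}g_J(a)$.

*Proof.* Given the report $y$, draw $\eta$ with probability
$$2^{-|I|}\Big(1+\sum_{J\ne\emptyset}\rho^{|J|}\hat g_J(y)\,\eta_J\Big).$$
These numbers sum to one. They are nonnegative because $C_W((1+\rho)^{|I|}-1)\le1$. Orthogonality of the products $\eta_J$ gives $\mathbb E[\eta_J\mid y]=\rho^{|J|}\hat g_J(y)$. ∎

The theorem is trivial for $r=0$. Otherwise take $\ell=2^r-1$ if $r<\infty$, and $\ell=\lceil\log_2n\rceil$ if $r=\infty$.

Call $J\subseteq[\ell]$ *superincreasing* if each of its elements exceeds the sum of its smaller elements. The $m$-th smallest element of such a set is at least $2^{m-1}$, so $|J|\le r$. We may therefore apply Lemma 4.3 with $I=[\ell]$ and
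$$g_J=\begin{cases}f^{|J|},&J\text{ superincreasing},\\0,&\text{otherwise}.\end{cases}$$

Put $\theta=f(a)$, $S_0=0$ and $S_j=\eta_j/\rho$. Since $\eta_m^2=1$, a monomial of weight less than $j$ is a constant multiple of some $\eta_J$, where the elements of $J$ sum to less than $j$. For such $J$, the set $J\cup\{j\}$ is superincreasing if and only if $J$ is. Hence $\mathbb E[\eta_j\eta_J]=\rho\theta\,\mathbb E\eta_J$, which is (1).

Apply Proposition 4.1 with $K=2C_W\ell$ and $M=2Kn$. For finite $r$, the exponent of $n$ is
$$\frac12+\frac1{4\ell+2}=\frac{\ell+1}{2\ell+1}=\gamma_r.$$
For $r=\infty$, we have $n^{1/(4\ell+2)}=O(1)$ and $\ell=O(\lambda)$, so the noise is $O(\lambda^3\sqrt{n\Lambda})$. ∎

### D. Proof of Theorem 3.2

The preceding cascade has $M\ge n$, whereas we now need $M\approx k$. Put
$$p=k/n,\qquad p'=3p/2,\qquad\ell=\lceil\log_2n\rceil,\qquad\alpha=1/(3\ell).$$
For $a\in\{0,1\}$, let $\theta=p'+(1-2p')a$. Let $P_a$ be the law of the following chain $\omega_0,\dots,\omega_\ell$. It starts from $\omega_0\sim\mathrm{Ber}(\theta)$. At each step it is redrawn from $\mathrm{Ber}(\theta)$ with probability $\alpha$, and otherwise keeps its value.

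*One report simulates the whole chain.* Let $\varrho=(1-p')/p'$. In the ratio $P_1/P_0$, the start contributes $\varrho^{2\omega_0-1}$. Each upward jump contributes $\varrho$, and each downward jump contributes $\varrho^{-1}$. These factors multiply to $\varrho^{\omega_0+\omega_\ell-1}$. Each step without a jump contributes a factor between $1-\alpha$ and $(1-\alpha)^{-1}$. Hence both $P_1/P_0$ and $P_0/P_1$ are at most
$$\varrho(1-\alpha)^{-\ell}\le\tfrac32\varrho\le(1-p)/p.$$
It follows that $((1-p)P_y-pP_{1-y})/(1-2p)$ is a probability distribution. Sampling from it, given the report $y$ of $a$, produces exactly the law $P_a$.

*The cascade.* Condition on the starting states of all items, and set
$$S_0=\omega_0,\qquad S_j=\omega_{j-1}+(\omega_j-\omega_{j-1})/\alpha.$$
Then $\mathbb E[S_j\mid\omega_0,\dots,\omega_{j-1}]=\theta$, which implies (1). Also $|S_j|\le3\ell$. A jump at step $j$ has conditional probability $\alpha|\omega_{j-1}-\theta|$, so
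$$\mathbb E|S_j-\theta|\le2\,\mathbb E|\omega_{j-1}-\theta|\le2(|\omega_0-\theta|+2p')\le2(|\omega_0-a|+3p').$$

The number $X$ of items whose starting state differs from their data satisfies $\mathbb Ee^X\le e^{2np'}$. So $X\le2np'+\lambda$, except with probability $e^{-\lambda}\le\beta/2$. On this event, Proposition 4.1 applies with failure probability $\beta/2$, $K=3\ell$ and $M=15k+2\lambda\le17k\lambda$. It estimates $\langle\boldsymbol q,\boldsymbol\theta\rangle$ within $O(\lambda^3\sqrt{k\Lambda})$. Finally, subtract $p'\sum_iq_i$ and divide by $1-2p'\ge1/4$. ∎

## V. Proof of the Cumulant Lower Bound

In this section we prove Theorem 3.3. Implied constants do not depend on $n$, $\delta$ or the curator.

For a distribution $\mu$ on $\mathcal A$, let $\kappa_m(\mu)$ be the $m$-th cumulant of $f$. Under the tilt $\mu_t\propto\mu e^{tf}$, at $t=0$,
$$\frac d{dt}\kappa_m(\mu_t)=\kappa_{m+1}(\mu),\qquad\frac d{dt}\ln\mu_t(a)=f(a)-\kappa_1(\mu).\tag{4}$$
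The idea is that the correlation of an estimate of $\kappa_m$ with the centered data measures its derivative along the tilt, which is $\kappa_{m+1}$. The analyst can ask the curator for this correlation.

### A. Two Priors on the Data Set

Since $f^{r+1}$ is not estimable, some $\nu\in\mathbb R^d$ is orthogonal to all estimable functions and has $\Delta\triangleq\langle\nu,f^{r+1}\rangle>0$. The functions $1,f,\dots,f^r$ and $W(y|\cdot)$ are estimable. So two distributions $\mu+\nu$ and $\mu-\nu$ give the same law of the report and the same $\kappa_1,\dots,\kappa_r$, while their values of $\kappa_{r+1}$ differ by $2\Delta$.

*Blocks.* Let $b$ be the largest power of two with $b^{2^{r+1}-1}\le n$. Put $m_j=b^{2^j-1}$, so that $m_{j+1}=bm_j^2$. We fix the items beyond the first $m_{r+1}$ and never query them. At the cost of a constant factor, we may thus assume $n=m_{r+1}$. Then
$$\sqrt{nb}=n^{\gamma_r}.\tag{5}$$
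Take nested partitions of $[n]$ into *level-$j$ blocks* of size $m_j$, for $1\le j\le r+1$. A block of level $j+1$ has $bm_j$ children. The single block of level $r+1$ is the root.

*Priors.* For a $d\times d$ matrix $G$ near the identity, let $\mu(G)=G\boldsymbol 1/(\boldsymbol 1^\intercal G\boldsymbol 1)$. Fix a probability density $\pi=\psi^2$ on $\mathbb R^{d\times d}$, with $\psi$ smooth and supported in a small neighborhood of the identity.

There are two worlds, $+$ and $-$. The root has the matrix $G_\pm=I\pm\nu\boldsymbol 1^\intercal$. Every other block $B$, with parent $B^\uparrow$, draws an independent $N_B\sim\pi$ and has the matrix $G_B=G_{B^\uparrow}N_B$. An item $i$ in the level-1 block $B$ draws $x_i$ independently from $\mu_i\triangleq\mu(G_B)$. We scale $\nu$ and choose the support of $\pi$ so that all these matrices stay close to the identity. They are then invertible, and all $\mu_i$ are positive.

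The analyst's side information consists of the cumulants $\kappa_{i,m}\triangleq\kappa_m(\mu_i)$ for $m\le r$. Since $\mu(G_\pm G)=\mu(G)\pm\nu$,

$$\text{the side information and the reports have the same joint law in both worlds.}\tag{6}$$

Define
$$\Phi_j(G)\triangleq\mathbb E\,\kappa_j\big(\mu(GN_1\cdots N_{j-1})\big),$$
where the $N_m$ are independent with density $\pi$. Then
$$\Phi_{r+1}(G_+)-\Phi_{r+1}(G_-)=2\Delta.\tag{7}$$
In round $j$, the analyst will estimate $\Phi_j(G_B)$ for the level-$j$ blocks $B$.

*Integration by parts.* Let $F=\mathrm{diag}(f)$. For a non-root block $B$, let $X_B=G_{B^\uparrow}^{-1}FG_{B^\uparrow}$. Replacing $N_B$ by $e^{tX_B}N_B$ replaces $G_B$ by $e^{tF}G_B$. It therefore tilts every $\mu_i$, $i\in B$, as in (4).

Let $\partial_B$ denote the derivative along this flow at $t=0$. Let $P_B$ be the value of $\operatorname{div}(\pi(N)X_BN)/\pi(N)$ at $N=N_B$. For smooth $\varphi$, the divergence theorem gives
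$$\int(\partial_B\varphi+\varphi P_B)\,\pi(N_B)\,dN_B=0.\tag{8}$$
Since $P_B=2\langle\nabla\psi,X_BN_B\rangle/\psi+d\operatorname{tr}X_B$, we have $\mathbb E[P_B^2\mid G_{B^\uparrow}]=O(1)$. If $B$ has level $j$, then (8) with $\varphi=\Phi_j(G_B)$ and (4) give
$$\mathbb E[-\Phi_j(G_B)P_B\mid G_{B^\uparrow}]=\Phi_{j+1}(G_{B^\uparrow}).\tag{9}$$

### B. The Analyst

Let $C_0\ge1$ be an integer that bounds $|\kappa_1|,\dots,|\kappa_{r+1}|$ for all distributions on $\mathcal A$. Let $\mathcal W=\frac1b\mathbb Z\cap[-C_0,C_0]$. Let $\mathcal E$ be the event that all responses are within $\delta$ of their true values.

*Lemma 5.1:* Given weights $w_i\in\mathcal W$, one round of $2C_0bn/m_j$ queries yields numbers
$$A_B=\sum_{i\in B}w_if(x_i)+\mathrm{err}_B$$
for the level-$j$ blocks $B$, with $\sum_B\mathrm{err}_B^2\le4C_0^2\delta^2$ on $\mathcal E$. If all weights equal one, $2n/m_j$ queries suffice.

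*Proof.* Take a Hadamard matrix of order $n/m_j$, with columns indexed by the blocks. For each row, multiply $w_i$ by the sign of its block to obtain $w_i'$. Then
$$\sum_iw_i'f(x_i)=\frac1b\sum_{t=1}^{C_0b}\Big(\sum_{i:\,w_i'\ge t/b}f(x_i)-\sum_{i:\,w_i'\le-t/b}f(x_i)\Big).$$
The queries on the right determine this sum within $2C_0\delta$. For unit weights, only two nonempty sets can occur. Invert the Hadamard matrix and apply Parseval's identity. ∎

Below, we regard the cumulants $\kappa_{i,m}$ as variables and the recorded numbers $A_B,U_B,w_B$ as constants. Let $D$ be the derivation on polynomials with $D\kappa_{i,m}=\kappa_{i,m+1}$. Polynomials are evaluated at the true cumulants after any differentiation.

In round 1, the analyst applies Lemma 5.1 with unit weights and sets $\hat\Phi_B=A_B/b$ for each level-1 block.

After round $j\le r$, it performs three steps for each level-$j$ block $B$:

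1) It draws a fresh standard Gaussian $\xi_B$ and records $U_B=\hat\Phi_B+\xi_B/\sqrt b$.
2) It gives all items of $B$ the weight $w_B$, a nearest point to $U_B$ in $\mathcal W$.
3) It forms the polynomial
$$\mathcal L_B\triangleq-\frac b2\sum_{B'\subseteq B}(U_{B'}-\hat\Phi_{B'})^2,$$
where $B'$ ranges over the blocks of levels $1,\dots,j$ contained in $B$.

In round $j+1$, it applies Lemma 5.1 with these weights. For each block $B$ of level $j+1$, it sets
$$\hat\Phi_B\triangleq\frac1{bm_j}\Big[A_B-\sum_{B'\text{ child of }B}w_{B'}\Big(\sum_{i\in B'}\kappa_{i,1}-D\mathcal L_{B'}\Big)\Big].\tag{10}$$
The term $D\mathcal L_{B'}$ accounts for the dependence of the analyst's own earlier choices on its side information.

By induction, for a level-$j$ block $B$, the polynomials $\hat\Phi_B$ and $\mathcal L_B$ involve only the $\kappa_{i,m}$ with $i\in B$ and $m<j$. So the side information suffices for all $r+1$ rounds. The analyst makes $O(n/b)$ queries, which is at most $n$ for large $n$. Hence $\mathbb P(\mathcal E)\ge9/10$ in each world.

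### C. Accuracy of the Estimates

For a block $B$ of level $j\le r$, define
$$Q_B\triangleq\sum_{i\in B}(f(x_i)-\kappa_{i,1})+D\mathcal L_B+P_B.$$

*Claim 5.1:* The variables $w_BQ_B$, over the level-$j$ blocks, are pairwise orthogonal, and $\mathbb EQ_B^2=O(m_j)$.

*Proof.* Let $\mathcal G$ consist of the data set, the reports, the responses in the first $j$ rounds, the numbers $U_{B'}$ at levels at most $j$, and the matrices $N_{B'}$ at levels other than $j$.

The queries so far are functions of the recorded $U_{B'}$. The curator sees only these queries and the reports. Thus the level-$j$ matrices enter the joint law only through their prior, the law of $\boldsymbol x$, and the Gaussian densities of the $U_{B'}$. Given $\mathcal G$, their density is proportional to
$$\prod_B\pi(N_B)\,\varphi_B(N_B),\qquad\varphi_B\triangleq e^{\mathcal L_B}\prod_{i\in B}\mu_i(x_i).$$
They are therefore conditionally independent.

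By (4), $\partial_B\varphi_B=\varphi_B\cdot(Q_B-P_B)$. Equation (8) now gives $\mathbb E[Q_B\mid\mathcal G]=0$. Each $Q_B$ is a function of $N_B$ and $\mathcal G$, and each $w_B$ is a function of $\mathcal G$. This proves orthogonality.

For the second moment, the first term of $Q_B$ has mean square at most $m_j$, and $\mathbb EP_B^2=O(1)$. Appendix D shows that $\mathbb E(D\mathcal L_B)^2=O(m_j)$. ∎

Fix a world. Put $\vartheta=\delta/\sqrt{nb}+b^{-1/2}$, and let $e_j$ be the average over the level-$j$ blocks of
$$\mathbb E\big[\mathbb 1_{\mathcal E}\,|\hat\Phi_B-\Phi_j(G_B)|\big].$$

*Claim 5.2:* $e_1=O(\vartheta)$, and $e_{j+1}=O(\vartheta+\sqrt{e_j+\vartheta})$ for $1\le j\le r$.

*Proof.* By Lemma 5.1, on $\mathcal E$ the average of $|\mathrm{err}_B|$ over level $j$ is at most $2C_0\delta\sqrt{m_j/n}$.

At level 1, the average of $|\mathrm{err}_B|/b$ is thus $O(\vartheta)$. The empirical mean of $f$ over a block has root mean square error at most $b^{-1/2}$. This bounds $e_1$.

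For $B$ of level $j+1$, write $\operatorname{avg}$ for the average over its $bm_j$ children $B'$. Then (10) reads
$$\begin{aligned}\hat\Phi_B={}&\underbrace{\frac{\mathrm{err}_B}{bm_j}}_{\text{(i)}}+\underbrace{\operatorname{avg}\,w_{B'}Q_{B'}}_{\text{(ii)}}\\&+\underbrace{\operatorname{avg}\,(\Phi_j(G_{B'})-w_{B'})P_{B'}}_{\text{(iii)}}+\underbrace{\operatorname{avg}\,(-\Phi_j(G_{B'})P_{B'})}_{\text{(iv)}}.\end{aligned}$$

Part (i) contributes $O(\delta/\sqrt{nb})$ to $e_{j+1}$, because $\sqrt{m_{j+1}}=\sqrt b\,m_j$.

Part (ii) has mean square $O(m_j/(bm_j))=O(1/b)$, by Claim 5.1.

For part (iii), note that
$$|w_{B'}-\Phi_j(G_{B'})|\le\min\{2C_0,\;|U_{B'}-\Phi_j(G_{B'})|+1/b\}.$$
So the average of $\mathbb E[\mathbb 1_{\mathcal E}(w_{B'}-\Phi_j(G_{B'}))^2]$ over level $j$ is $O(e_j+\vartheta)$. By the Cauchy–Schwarz inequality, part (iii) contributes $O(\sqrt{e_j+\vartheta})$.

Given $G_B$, part (iv) is an average of $bm_j$ independent terms with bounded second moments. By (9), their mean is $\Phi_{j+1}(G_B)$. The expected deviation from this mean is $O(b^{-1/2})$. ∎

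By Claim 5.2, there is a constant $\vartheta_0>0$ such that $\vartheta\le\vartheta_0$ implies $e_{r+1}\le\Delta/10$ in both worlds. Markov's inequality then gives, in world $\pm$,
$$\mathbb P\big(|\hat\Phi_{\rm root}-\Phi_{r+1}(G_\pm)|<\Delta\big)\ge\tfrac9{10}-\tfrac1{10}.$$
By (7), the two intervals in question are disjoint. By (6), $\hat\Phi_{\rm root}$ has the same law in both worlds. This is a contradiction, so $\vartheta>\vartheta_0$. For large $n$, it follows that $\delta\ge\frac12\vartheta_0\sqrt{nb}$, and (5) completes the proof. ∎

## VI. Extension

*Whole histograms.* Suppose each query asks for the counts of all $d$ categories, and $W$ is fixed. If the rows of $W$ are linearly dependent, some indicator is not estimable, and Theorem 3.3 forces noise $\Omega(n)$.

If the rows are linearly independent, every function is estimable. Apply Lemma 4.3 with $I=\mathcal A\times[\ell]$, where $\ell=\lceil\log_2n\rceil$. Let $g_J$ be the product of the indicators of the categories appearing in $J$. The moments of the resulting signs factor, so the signs are independent given $\boldsymbol x$. They form one cascade for each category. Run Proposition 4.1 separately for each category, with failure probability $\beta/d$. By independence, each run may regard the others as part of the analyst. The resulting noise is $O(\sqrt n\,\lambda^3\sqrt\Lambda)$.

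*Few rounds.* For a fixed integer $1\le t\le r$, Lemma 4.3 with $I=[t]$ and $g_J=f^{|J|}$ gives $t$ independent bounded unbiased estimators per item. Use a fresh one in each round. Hoeffding's inequality then gives noise $O(\sqrt{n\Lambda})$ against analysts using $t$ rounds. Together with Theorem 3.3, this characterizes the order operationally: for fixed $t$, a total of $n$ queries in $t$ rounds can be answered with noise $n^{1/2+o(1)}$ if and only if $t\le r$.

We have not determined the optimal logarithmic factors. Also, our converse gives the analyst side information about the data, as Definition 2.1 allows. We make no claim about analysts who know only a prior.

## Appendix A: Proof of Theorem 3.4

Consider a sum of independent Bernoulli variables with total variance $v$. On $[-\pi,\pi]$, its characteristic function has modulus at most $e^{-v(1-\cos t)}\le e^{-2vt^2/\pi^2}$. By Fourier inversion, each of its values has probability at most $\sqrt{\pi/(8v)}$.

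Suppose $f(a)\ne f(a')$ and $W(y|a)W(y|a')>0$. Draw the data independently and uniformly from $\{a,a'\}$, and query all items. With probability tending to one, $\Omega(n)$ reports equal $y$. Given such reports, the number of items equal to $a$ is a Bernoulli sum of variance $\Omega(n)$. Any response is then accurate with probability $O((1+\delta)/\sqrt n)$. Hence $\delta=\Omega(\sqrt n)$.

For randomized response with uniform data, the conditional variance of the sum is $k(1-k/n)\ge3k/4$. Therefore
$$\tfrac9{10}\le(2\delta+1)\sqrt{\pi/(6k)}.$$
This gives $2\delta\ge1.2\sqrt k-1\ge0.2\sqrt k$. ∎

## Appendix B: Proof of Lemma 4.1

Each attempt at a query uses at most two tests, and ends with an alarm or a returned value. So there are at most $2(T+c)$ tests. If $\langle\boldsymbol v,\boldsymbol z-\boldsymbol h\rangle\le\tau$, an alarm has probability $(w'-w)/w'\le e^{-\tau/s}$.

The alarms divide the tests into at most $c$ *epochs*. Within an epoch, $w\cdot\mathbb 1_{\{\text{no alarm yet}\}}$ is a nonnegative martingale starting at one. A wrong pass takes it above $e^{\tau/s}$. By the maximal inequality, this has probability at most $e^{-\tau/s}$ per epoch. A union bound gives the first assertion.

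Statement 1) holds because both $\boldsymbol q$ and $-\boldsymbol q$ pass with the same $\boldsymbol h$.

For statement 2), the second derivative of $\Psi$ in a direction $\boldsymbol v\in[-1,1]^n$ is the variance of a variable with values in $[-1,1]$. It is therefore at most one. So an alarm that is not wrong increases $\langle\boldsymbol g,\boldsymbol z\rangle-R\Psi(\boldsymbol g)$ by at least
$$\frac\tau R\langle\boldsymbol v,\boldsymbol z-\boldsymbol h\rangle-\frac{\tau^2}{2R}>\frac{\tau^2}{2R}.$$
This quantity starts at zero, so after $c$ alarms it exceeds $R\ln(2n)$. Since $\Psi(\boldsymbol g)\ge\|\boldsymbol g\|_\infty-\ln(2n)$, statement 2) follows. ∎

## Appendix C: Proof of Lemma 4.2

Fix a record and the cascades of the items other than $i$. In an epoch with $t$ tests, let $w_0=1$, and let $w_1,\dots,w_t$ be the computed values of $w'$. The probabilities of the outcomes telescope. Their product is $1/w_t$ if all tests pass, and $(w_t-w_{t-1})/(w_{t-1}w_t)$ if the last test is an alarm.

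The numerator $w_t-w_{t-1}$ is the exponential of a real affine function of $\zeta$. Tracker $j$ contributes at most $2c_j$ denominators, each of the form
$$w(\zeta_j)=\sum_ma_me^{v_m\zeta_j/s},\qquad a_m>0,\quad|v_m|\le1.$$

*Imaginary shifts.* For real $u$ and $y$ with $|y|\le s$,
$$|w(u+\mathrm iy)|\ge\operatorname{Re}w(u+\mathrm iy)\ge\cos(y/s)\,w(u)\ge e^{-y^2/s^2}w(u).$$
On the ball, $|\zeta_j|<s$ for all $j$. After averaging over the other items, we conclude that $p_\sigma$ is analytic near the ball and that, on the ball,
$$|p_\sigma(\zeta)|\le e^{\|\operatorname{Im}\zeta\|_*^2}\,p_\sigma(\operatorname{Re}\zeta)\le e\,p_\sigma(\operatorname{Re}\zeta).\tag{11}$$

*Real shifts.* On the real line, $(\ln w)''\le1/s^2$, since it is the variance of a variable bounded by $1/s$. Let $p_E=\sum_{\sigma\in E}p_\sigma$. Sums of log-convex functions are log-convex, so $p_E(u)e^{\|u\|_*^2/2}$ is log-convex on $\mathbb R^{L+1}$. Also $p_E\le1$ on all of $\mathbb R^{L+1}$, because the interaction is defined for arbitrary real hidden vectors.

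For real $u,u'$ in the ball, the function
$$t\mapsto\ln p_E(u+t(u'-u))+\tfrac12t^2\|u'-u\|_*^2$$
is therefore convex. Comparing its values at $0$, $1$ and $\lambda$ gives
$$p_E(u')\le p_E(u)^{1-1/\lambda}e^{\lambda\|u'-u\|_*^2/2}\le e^2p_E(u)^{1-1/\lambda}.$$
Take $u=(Z_{i,j})_j$ and average over it. Jensen's inequality and $\mathbb P(E)\ge e^{-\lambda}$ yield
$$p_E(u')\le e^2\,\mathbb P(E)^{1-1/\lambda}\le e^3\,\mathbb P(E).$$
Taking $u'=\operatorname{Re}\zeta$ and using (11) completes the proof. ∎

## Appendix D: The Moment Bound in Claim 5.1

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We first show that, for every level-$j$ block $B$ with $j\le r$ and all fixed integers $a,p\ge1$,
$$\|D^a\hat\Phi_B\|_p=O(m_{j-1}),\qquad\|D^a\mathcal L_B\|_p=O(m_j).\tag{12}$$
At level 1, both derivatives vanish.

Assume (12) at level $j-1$, for all $a$ and $p$. By (10), $D^a\hat\Phi_B$ is the average over the children $B'$ of
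$$w_{B'}\Big(D^{a+1}\mathcal L_{B'}-\sum_{i\in B'}\kappa_{i,a+1}\Big).$$
Weights and cumulants of fixed order are bounded, so the first estimate follows.

The polynomial $\mathcal L_B$ is the sum of the $\mathcal L_{B'}$ over the children, plus $-\frac b2(U_B-\hat\Phi_B)^2$. The children contribute $O(m_j)$ in total. At the true cumulants, $U_B-\hat\Phi_B=\xi_B/\sqrt b$. By the Leibniz rule, the $a$-th derivative of the last term is thus a fixed linear combination of
$$\sqrt b\,\xi_BD^a\hat\Phi_B\qquad\text{and}\qquad b\,D^{a'}\hat\Phi_B\,D^{a-a'}\hat\Phi_B\quad(0<a'<a).$$
By Hölder's inequality, each has norm $O(bm_{j-1}^2)=O(m_j)$. This proves (12).

Finally,
$$D\mathcal L_B=\sum_{B'\subseteq B}\sqrt b\,\xi_{B'}D\hat\Phi_{B'}.$$
Each $\xi_{B'}$ is independent of everything drawn before it, including $D\hat\Phi_{B'}$. So the summands are orthogonal. By (12), a summand of level $j'$ has mean square $O(bm_{j'-1}^2)=O(m_{j'})$, and there are $m_j/m_{j'}$ such summands. Summing over at most $r$ levels gives $\mathbb E(D\mathcal L_B)^2=O(m_j)$. ∎
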